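\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{url}

\newtheorem{kq}{Key Question}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\EA}{\mathrm{EA}}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\SV}{\mathrm{SV}}

\begin{document}

\title{A Short Proof of the Mechanism Ranking for Two-Member Decentralized Information Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Information Elicitation Without Verification (IEWV), team members fund a reward pool themselves and then decide whether to exert effort. For two members with binary decisions and sufficiently different valuations, Chen, Huang, and Huang ranked three ways to divide the pool. In both accuracy and social welfare, Shapley Value (SV) is at least as good as Output Agreement (OA), which is at least as good as Equal Allocation (EA). They solve the three games in closed form and compare the solutions. This paper gives a short, self-contained proof that does not solve the OA or SV game. A member can always secure her no-pool payoff by opting out, which settles the comparisons with EA. If OA raises effort, then exactly one member pays for it, and SV offers her the same effort at a price that is no higher. The proof covers all pure-strategy subgame-perfect equilibria, with ties broken consistently. It needs only a valuation ratio of at least $1+\frac23(2a-1)^2$, where $a$ is the accuracy of a member who exerts effort. This condition is weaker than the original one and cannot be relaxed at $a=1$.
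\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivations}

A team that cannot check its answers cannot reward its members for being right. Information Elicitation Without Verification (IEWV) studies what can be rewarded instead. A standard choice is agreement between reports \cite{waggoner,liu}, with a platform paying the rewards.

Chen, Huang, and Huang \cite{chh} removed the platform. In their model, two members first decide whether to pay into a pool and then whether to work. The pool is divided by Equal Allocation (EA), Output Agreement (OA), or the Shapley Value (SV) \cite{shapley}. Their main result \cite[Thm.~4]{chh} is that, if the members' valuations are far enough apart, SV weakly outperforms OA and OA weakly outperforms EA, in both accuracy and social welfare.

Their route is a complete classification. Theorems 1--3 of \cite{chh} find three, four, and five possible equilibrium profiles under EA, OA, and SV, together with the parameter regions where each occurs. The resulting closed forms are then compared.\footnote{This description follows the main text of \cite{chh}. The calculations are in an online appendix, which we could not consult. That appendix also treats smaller valuation ratios, so we claim no priority for results in that range.} We know of no other proof. A later journal article \cite{journal} examines EA and OA, according to its abstract. The ranking is much simpler than the classification, which suggests two questions.

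\begin{kq}
Can the mechanisms be ranked without classifying their equilibria?
\end{kq}
\begin{kq}
Where does the ranking use the gap between the valuations?
\end{kq}

We answer both with standard tools. One is revealed preference. The other is to bound an equilibrium payoff by what a player can secure through her own first-stage move, as Jackson and Wilkie \cite{jw} do for games with side payments. The model and the ranking are due to \cite{chh}, but our proofs invoke no result from that paper or any other.

\subsection{Key Contributions}

\begin{itemize}
\item \textit{Proof Without Classification}: We derive the ranking from two deviations: opting out, and repeating under SV a contribution made under OA. No equilibrium region is computed. The argument covers all pure-strategy subgame-perfect equilibria with consistent tie-breaking (Definition~\ref{def:eq}).
\item \textit{Role of Heterogeneity}: The valuation gap enters the proof once, to exclude OA equilibria in which both members pay for extra effort. A ratio of at least $1+\frac23(2a-1)^2$ suffices, where $a$ is a working member's accuracy. At $a=1$ this bound is best possible.
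\item \textit{Detailed Comparison}: Under the original valuation condition, a separate short argument recovers the equilibrium outcomes of \cite{chh} and the regions where the inequalities are strict. The proof of the ranking does not use it.
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:eq} proves two facts about equilibria. Section~\ref{sec:comp} proves the ranking and then gives the detailed comparison. Section~\ref{sec:num} presents two examples, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

We restate the model of \cite{chh} and make its conventions explicit.

\subsection{Members' Decisions and Payoffs}

Members $H$ and $L$ answer a binary question. They value the team's accuracy at $V_H>V_L>0$. We write $-m$ for the partner of member $m$. Member $m$ chooses a contribution $d_m\in\{0,D\}$, where $D>0$, and an effort $e_m\in\{0,1\}$, which costs $ce_m$ with $c>0$. She \emph{works} if $e_m=1$. The \emph{pool} is $S=d_H+d_L$.

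Fix $a\in(\frac12,1]$ and put $b=2a-1\in(0,1]$. Reports are truthful and are independently correct with probabilities $q_m=(1+be_m)/2$. The team follows the majority and breaks ties by a fair coin. For two members, this amounts to following a uniformly random member, so the team solution accuracy is
\begin{equation}\label{eq:acc}
P_T(\bm e)=\frac{q_H+q_L}{2}=\frac12+\frac b4(e_H+e_L).
\end{equation}

Member $m$ receives an expected share $p_m(\bm e)$ of the pool. Her payoff is $V_mP_T(\bm e)+p_m(\bm e)S-d_m-ce_m$. We subtract the constant $V_m/2$, which affects no decision or comparison. With $c_m=bV_m/4$, the payoff becomes
\begin{equation}\label{eq:payoff}
U_m(\bm d,\bm e)=c_m(e_H+e_L)-ce_m+p_m(\bm e)S-d_m.
\end{equation}
Social welfare is $w=U_H+U_L$.

\subsection{Two-Stage Game Formulation}

Members choose contributions simultaneously in Stage I. They observe $\bm d$ and choose efforts simultaneously in Stage II.

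\begin{defin}[Equilibrium]\label{def:eq}
An equilibrium consists of a pure Nash equilibrium $\bm e(\bm d)$ of Stage II for every $\bm d$, and a pure Nash equilibrium $\bm d^*$ of the game with payoffs $U_m(\bm d,\bm e(\bm d))$. A member who is indifferent in Stage II works. A member who is indifferent in Stage I follows a fixed rule, either to contribute or to abstain, that does not depend on the mechanism.
\end{defin}

We write $\bm e^*=\bm e(\bm d^*)$, and $U_m^*$, $P_T^*$, $w^*$ for the resulting values. If Stage II has several equilibria, any selection is allowed.

The Stage II tie rule is the one reflected in \cite[Thm.~1]{chh}. Some such rule is necessary: at $c=c_L$ and large $D$, member $L$ could otherwise work under EA and stay idle under OA. The Stage I tie rule matters for the ranking only when $a=1$.

\subsection{Incentive Allocation Mechanisms}

Under EA, each member receives half of the pool. Under OA, each receives half if the reports agree, and nothing otherwise. Under SV, shares are proportional to the Shapley values of the coalitional game with values $0$, $q_m$, and $P_T$ on $\emptyset$, $\{m\}$, and $\{H,L\}$.\footnote{The main text of \cite{chh} leaves the first two values implicit. This choice reproduces its valuation condition and its numerical ranges; see \eqref{eq:orig-s} and Section~\ref{sec:num}. Theorem~\ref{thm:main} is not sensitive to the choice: its proof works for any coefficient $s\in[k,\frac12]$ in \eqref{eq:shares}.}

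\begin{lem}[Shares and Effort]\label{lem:shares}
Let $k=b^2/4$ and $s=b/(2+b)$. Then $0<k\le\frac14$, $k<s\le\frac13$, and
\begin{equation}\label{eq:shares}
\begin{gathered}
p_m^{\EA}=\tfrac12,\qquad p_m^{\OA}=\tfrac14+ke_He_L,\\
p_m^{\SV}=\tfrac12+s(e_m-e_{-m}).
\end{gathered}
\end{equation}
In Stage II, member $m$ works if and only if
\begin{equation}\label{eq:rule}
c\le c_m+\begin{cases}
0&\text{under EA},\\
kSe_{-m}&\text{under OA},\\
sS&\text{under SV}.
\end{cases}
\end{equation}
\end{lem}

\begin{proof}
We have $k\le b/4<b/3\le s\le\frac13$. The reports agree with probability $q_Hq_L+(1-q_H)(1-q_L)=(1+b^2e_He_L)/2$, which gives $p_m^{\OA}$. The Shapley value of $m$ is $(q_m+P_T-q_{-m})/2$, so $p_m^{\SV}=\frac12+(q_m-q_{-m})/(2P_T)$. When the efforts differ, $|q_m-q_{-m}|=b/2$ and $2P_T=1+b/2$. This proves \eqref{eq:shares}. Comparing $e_m=1$ with $e_m=0$ in \eqref{eq:payoff} gives \eqref{eq:rule}.
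\end{proof}

\section{Equilibrium Analysis}\label{sec:eq}

The standing assumption of \cite{chh} is
\begin{equation}\label{eq:orig}
\frac{V_H}{V_L}>\max\left\{\frac{14a-5}{6a-1},\ \frac{2a+1}{3-2a}\right\}.
\end{equation}
For the ranking we need only
\begin{equation}\label{eq:weak}
\frac{V_H}{V_L}\ge 1+\frac23(2a-1)^2=1+\frac{8k}{3}.
\end{equation}
Condition \eqref{eq:orig} implies \eqref{eq:weak}, because $\frac{2a+1}{3-2a}=\frac{2+b}{2-b}>1+b>1+\frac23b^2$.

\subsection{A Common Baseline}

With an empty pool, the three mechanisms coincide, and $m$ works exactly when $c\le c_m$. We call these efforts $\bm e^0$ and the resulting payoffs $U_m^0$ the \emph{baseline}.

\begin{lem}[Opting Out]\label{lem:out}
Every equilibrium under EA, OA, or SV satisfies $e_m^*\ge e_m^0$ and $U_m^*\ge U_m^0$ for both members. Under OA, moreover, $U_m^*\ge U_m^0+d_{-m}^*/4$.
\end{lem}

\begin{proof}
By \eqref{eq:rule}, each member exerts at least her baseline effort after every $\bm d$. Member $m$ can contribute nothing and then choose $e_m^0$. Her partner exerts at least $e_{-m}^0$, so by \eqref{eq:payoff} she obtains at least $U_m^0$ plus her share of $d_{-m}^*$. That share is nonnegative, and it is at least $\frac14$ under OA. She best responds in both stages, so $U_m^*$ is no smaller.
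\end{proof}

\subsection{Who Pays under Output Agreement}

\begin{lem}[Single Contributor]\label{lem:one}
Assume \eqref{eq:weak}. In an OA equilibrium with $\bm e^*\ne\bm e^0$, both members work and exactly one contributes.
\end{lem}

\begin{proof}
Some member works although she is idle at the baseline, so $c>c_L$. By \eqref{eq:rule}, the pool is nonempty and her partner works too.

Suppose that both contribute. Then \eqref{eq:rule} gives $D\ge(c-c_L)/(2k)$. Since $U_L^0=c_Le_H^0$, Lemma~\ref{lem:out} gives
\[
2c_L-c-(\tfrac12-2k)D\ \ge\ c_Le_H^0+D/4.
\]
Rearranging and using $\frac34-2k>0$, we get
\[
c_L(1-e_H^0)\ge(c-c_L)+(\tfrac34-2k)D\ge\frac{3}{8k}(c-c_L)>0.
\]
Thus $e_H^0=0$, which means $c_H<c$, and also $c\le(1+\frac{8k}{3})c_L$. As $c_H/c_L=V_H/V_L$, this contradicts \eqref{eq:weak}.
\end{proof}

Intuitively, $L$ would pay only to make $H$ work. A cost high enough to deter $H$ is too high for $L$ to find this worthwhile.

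\section{Mechanism Performance Comparison}\label{sec:comp}

\subsection{The Ranking}

\begin{thm}[Mechanism Ranking]\label{thm:main}
Assume \eqref{eq:weak}, which holds in particular under \eqref{eq:orig}. For all $c,D>0$ and any choice of one equilibrium (Definition~\ref{def:eq}) under each mechanism,
\begin{equation}\label{eq:main}
\begin{aligned}
P_T^{*\SV}&\ge P_T^{*\OA}\ge P_T^{*\EA},\\
w^{*\SV}&\ge w^{*\OA}\ge w^{*\EA}.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Let $W(\bm e)=(c_H+c_L-c)(e_H+e_L)$. EA and SV return the whole pool, so their welfare is $W(\bm e^*)$. OA returns at most the pool, so its welfare is at most $W(\bm e^*)$.

By \eqref{eq:rule}, EA has efforts $\bm e^0$, and hence the baseline accuracy and welfare. By Lemma~\ref{lem:out}, OA and SV both do at least as well. If OA also has efforts $\bm e^0$, it does no better than EA, and \eqref{eq:main} follows.

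Otherwise, by Lemma~\ref{lem:one}, OA has efforts $(1,1)$ and a single contributor $m$. Then \eqref{eq:rule} gives $c\le c_L+kD\le c_L+sD$. So under SV, every nonempty pool makes both members work.

The SV pool cannot be empty. If her partner abstains, $m$ faces the same choice as under OA: keep $U_m^0$, or pay $D$ and obtain efforts $(1,1)$. The only difference is that she now recovers $D/2$ in place of $(\frac14+k)D\le D/2$. She chose to pay under OA, so she pays under SV.

Both mechanisms therefore have efforts $(1,1)$. Their accuracies are equal, and $w^{*\SV}=W(1,1)\ge w^{*\OA}$.
\end{proof}

This completes the proof of the ranking. In words, any extra effort that a member buys under OA is also for sale under SV, at a price that is no higher.

\subsection{Detailed Comparison}

Theorem 4 of \cite{chh} comes with a diagram of where the mechanisms differ. For completeness we derive these regions, and show that equilibria exist under \eqref{eq:orig}. Define three sets of pairs $(c,D)$:
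\begin{align*}
R_{\OA}&:\quad 0<(c-c_L)/k\le D\le c_H/(\tfrac34-k),\\
R_H&:\quad 0<(c-c_L)/s\le D\le 2c_H,\\
R_L&:\quad 0<(c-c_H)/s\le D\le c_L/(\tfrac12+s).
\end{align*}
Here we let indifferent members contribute. If the contributor named below abstains when indifferent, the corresponding upper bound on $D$ becomes strict, with the same proof.

\begin{thm}[Equilibrium Outcomes, cf.\ {\cite[Thms.~1--3]{chh}}]\label{thm:regions}
Assume \eqref{eq:orig}. Each mechanism has an equilibrium, and its outcome $(\bm d^*,\bm e^*)$ is unique. Listing $H$ first, the outcome is $((0,0),\bm e^0)$, except that it is
\begin{itemize}
\item $((D,0),(1,1))$ under OA on $R_{\OA}$ and under SV on $R_H$;
\item $((0,D),(1,0))$ under SV on $R_L$.
\end{itemize}
\end{thm}

\begin{proof}
Substituting $s=\frac{2a-1}{2a+1}$ turns \eqref{eq:orig} into
\begin{equation}\label{eq:orig-s}
c_H>\frac{1+6s}{1+2s}\,c_L\quad\text{and}\quad c_H-c_L>2sc_H.
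\end{equation}
Hence $c_L<c<c_H$ on $R_H$, and $R_{\OA}\subseteq R_H$ by Lemma~\ref{lem:shares}. Stage II always has an equilibrium. Under EA and SV it is given by \eqref{eq:rule}. Under OA one can take $(1,1)$ if $c\le c_L+kS$, and $\bm e^0$ otherwise. Fix any selection.

Given the partner's Stage I action, call a contribution \emph{acceptable} if it does not lower the contributor's payoff. An acceptable contribution must raise the partner's effort. Indeed, if that effort is unchanged, the contributor saves $(1-p_m)D>0$ by abstaining and keeping her own effort. A contribution can lower the partner's effort only under OA, where \eqref{eq:payoff} increases in $e_{-m}$, so abstaining is then better still. In particular, nobody contributes under EA or when $c\le c_L$.

Let $c_L<c\le c_H$. Then $H$ always works, so $L$ never contributes. Under OA, a sole contribution by $H$ makes $L$ work exactly when $c-c_L\le kD$, and then changes $U_H$ by $c_H-(\frac34-k)D$. Under SV, the condition is $c-c_L\le sD$ and the change is $c_H-D/2$. This gives $R_{\OA}$ and $R_H$.

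Let $c>c_H$. Suppose that a sole contribution under OA, or any one contribution under SV, moves the efforts from $(0,0)$ to $(1,1)$. Then \eqref{eq:rule} and \eqref{eq:orig-s} give $sD>c_H-c_L>2sc_H$. The contributor gains at most $2c_H-c-D/2<0$, so such a \emph{jump} is not acceptable.

Under OA, a member now works only if her partner does. An acceptable sole contribution would thus be a jump, so there is none. At an equilibrium with $\bm d^*=(D,D)$ both members would work, contrary to Lemma~\ref{lem:one}. So $(0,0)$ is the unique Stage I equilibrium.

Under SV, $e_H\ge e_L$ at every pool. An acceptable sole contribution by $H$ would thus be a jump. So would each contribution at an equilibrium with $\bm d^*=(D,D)$, since both efforts must rise between pools $D$ and $2D$. Only $(0,0)$ and $(0,D)$ remain. An acceptable sole contribution by $L$ must yield efforts $(1,0)$ and payoff $c_L-(\frac12+s)D\ge0$, which forces $(c,D)\in R_L$. Off $R_L$, the unique Stage I equilibrium is therefore $(0,0)$. On $R_L$,
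\[
c_L+2sD\le\frac{1+6s}{1+2s}\,c_L<c,
\]
so $L$ never works. Her sole contribution is then acceptable and no contribution by $H$ is, so the unique Stage I equilibrium is $(0,D)$.
\end{proof}

Substituting these outcomes into \eqref{eq:acc} and \eqref{eq:payoff} gives Table~\ref{tbl:gains}, where $G=c_H+c_L-c$. We have $G>0$ in the first two rows, because $c<c_H$ on $R_H$ and $c-c_H\le sD<c_L$ on $R_L$. These rows are the two effects described in \cite[Sec.~IV]{chh}. In the first, SV avoids the part of the pool that OA wastes. In the second, SV induces effort that OA does not.

\begin{table}[t]
\centering
\caption{Equilibrium Gains over EA under Condition \eqref{eq:orig}.}
\label{tbl:gains}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Accuracy}} & \multicolumn{2}{c|}{\textbf{Social Welfare}}\\ \cline{2-5}
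\textbf{Region} & OA & SV & OA & SV\\ \hline
$R_{\OA}$ & $b/4$ & $b/4$ & $G-(1-b^2)D/2$ & $G$\\ \hline
$(R_H\setminus R_{\OA})\cup R_L$ & $0$ & $b/4$ & $0$ & $G$\\ \hline
Elsewhere & $0$ & $0$ & $0$ & $0$\\ \hline
\end{tabular}
\end{table}

\section{Numerical Results}\label{sec:num}

We first take the parameters of \cite[Sec.~V]{chh}: $a=0.8$, $V_L=1$, $V_H=2$, and $c=0.18$. By Theorem~\ref{thm:regions}, member $H$ contributes for $0.13\le D\le0.6$ under SV and for $\frac13\le D\le\frac5{11}$ under OA. This is consistent with the ranges reported there. At this value of $a$, condition \eqref{eq:orig} requires $V_H/V_L>13/7$, while \eqref{eq:weak} requires $V_H/V_L\ge1.24$.

We next show that \eqref{eq:weak} cannot be relaxed at $a=1$, where it reads $V_H/V_L\ge\frac53$. Here $k=\frac14$ and $s=\frac13$. Take
\[
c_L=1<c_H<\tfrac53,\quad D=\tfrac43,\quad \max\{c_H,\tfrac{13}{9}\}<c<\tfrac53.
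\]
Under OA, \eqref{eq:rule} permits efforts $(1,1)$ at pool $2D$ and $(0,0)$ at smaller pools. If both members contribute, each earns $2c_m-c>\frac13$, while withdrawing earns $D/4=\frac13$. This is an equilibrium with accuracy $1$ and positive welfare.

Under SV, member $L$ is idle at pool $D$, since $c>\frac{13}9$. A sole contributor earns $-D/2$ if $H$ is idle too. If $H$ works, the sole contributor earns $c_H-c-D/6<0$ if she is $H$, and $1-5D/6=-\frac19$ if she is $L$. So the empty pool is an equilibrium, with accuracy $\frac12$ and welfare $0$. Both comparisons between SV and OA fail for this pair of equilibria.

\section{Conclusion}\label{sec:concl}

The two-member ranking of Chen, Huang, and Huang follows from two deviations. Opting out places OA and SV above EA, and repeating a sole contribution places SV above OA. For the equilibria of Definition~\ref{def:eq}, the valuation condition \eqref{eq:weak} serves only to ensure that extra effort under OA has a single sponsor.

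We have shown that \eqref{eq:weak} is best possible only at $a=1$, and we have proved existence of equilibria only under the original condition \eqref{eq:orig}. Finding the exact threshold for $a<1$ and extending the argument to larger teams are natural next steps.

\begin{thebibliography}{9}

\bibitem{waggoner}
B.~Waggoner and Y.~Chen, ``Output agreement mechanisms and common knowledge,'' in \emph{Proc. AAAI HCOMP}, 2014.

\bibitem{liu}
Y.~Liu and Y.~Chen, ``Learning to incentivize: Eliciting effort via output agreement,'' in \emph{Proc. IJCAI}, 2016.

\bibitem{chh}
K.~Chen, C.~Huang, and J.~Huang, ``Information elicitation from decentralized crowd without verification,'' in \emph{Proc. WiOpt}, 2023, arXiv:2310.11751.

\bibitem{shapley}
L.~S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953, pp.~307--317.

\bibitem{journal}
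K.~Chen, C.~Huang, and J.~Huang, ``Decentralized information elicitation without verification,'' journal article. Abstract: \url{https://researchwith.montclair.edu/en/publications/decentralized-information-elicitation-without-verification/}

\bibitem{jw}
M.~O. Jackson and S.~Wilkie, ``Endogenous games and mechanisms: Side payments among players,'' \emph{Review of Economic Studies}, vol.~72, no.~2, pp.~543--566, 2005.

\end{thebibliography}

\end{document}
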